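# On the Completeness of Probabilistic Alternating Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For probabilistic automata, forward simulation is the coarsest compositional relation that preserves trace distributions. We settle the corresponding question for finite two-player probabilistic game structures without silent steps, where contexts are games that interleave their moves with those of the structure. The answer depends on what strategies observe. If past actions are public, it is the probabilistic alternating simulation of Zhang and Pang. If strategies see only states, it is a variant in which weight functions are replaced by maps. If each player sees the states and his own actions, it is a new relation, decidable in polynomial time for rational probabilities. In none of these cases is it probabilistic alternating forward simulation. For that relation we give a sound and complete finitary real-valued logic, which answers a question of Zhang and Pang. We also show that, with public actions, their state-to-state simulation is characterized by a multi-objective extension of PATL\*.

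## 1 Introduction

A simulation relation reduces a statement about all executions of two systems to a condition on single steps. Soundness says that the condition is sufficient. Completeness says that every failure of the condition can be observed, either by a formula or by placing the systems in a context. In a game, the statement of interest is that every strategy of the abstract system can be implemented in the concrete one without giving the opponent new outcomes. This paper determines the one-step conditions that are necessary and sufficient for this to hold in all contexts.

*Related work.* Alur et al. [AHKV98] introduce alternating simulation and alternating trace containment for games without probabilities. They show that the former implies the latter and is characterized by a fragment of ATL\*. For probabilistic automata, inclusion of trace distributions is neither compositional [Seg95] nor decidable [FKS20]. Segala [Seg95] and Lynch, Segala and Vaandrager [LSV07] prove that the coarsest precongruence inside it is probabilistic forward simulation, which relates states to distributions. Testing and modal characterizations for such one-player systems appear in [JY02, DvGHM08].

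Zhang and Pang [ZP10] combine these two lines of work. They define probabilistic alternating simulation and its forward version, study the preservation of probabilistic alternating-time temporal logic (PATL), and ask for a complete logic for the forward relation. They also point out that the strategy construction of [AHKV98] breaks down in their setting. Their later work treats an algorithm [ZP12] and a modal logic over distributions [ZP19] for the state-to-state relation.

Logics that measure one objective at a time do not suffice for completeness. PCTL\* equivalence is coarser than bisimilarity already for one player [SZGN13]. On games, the quantitative μ-calculus characterizes the *a priori* relations of de Alfaro et al., which are coarser than those obtained by matching distributions [dAMRS08].

*Our contribution.* We consider finite two-player structures without silent steps, and interleaving contexts in which both players may move. Theorem 1 identifies the coarsest precongruence for alternating containment of trace distributions under three kinds of strategies.

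| A strategy observes | The precongruence is |
|---|---|
| states and all past actions | the simulation of [ZP10] |
| states only, as in [ZP10] | mapping simulation |
| states and its own past actions | oblivious simulation |

The last two relations are new. For rational probabilities all three precongruences are decidable, and the last is decidable in polynomial time (Corollary 1).

Forward simulation does not even imply containment of trace distributions. It also fails to preserve the fragment of PATL for which [ZP10, Theorem 1] states soundness (Example 1). We prove that it is exactly the preorder of a finitary real-valued logic (Theorem 2). With public actions, the state-to-state relation is exactly the preorder of a multi-objective PATL\* (Theorem 3). This is a probabilistic counterpart of the characterization in [AHKV98].

Making a context display the state of a system is an idea of [LSV07]. Here both players make such announcements. When actions are hidden, we add guessing games that force an announcement to be deterministic, or to be fixed in advance.

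*Structure of the paper.* Sect. 2 fixes notation. Sect. 3 defines games, contexts and the precongruence, and Sect. 4 defines the logics. Sect. 5 presents the simulation relations. Sects. 6 and 7 prove soundness and completeness for the precongruence. Sect. 8 proves the logical characterizations, and Sect. 9 concludes.

## 2 Preliminaries

Let $S$ be a finite set and $\mathcal D(S)$ the set of distributions over it. We write $\bar s$ for a point distribution and $\lceil\Delta\rceil$ for the support of $\Delta$. The image of $\Delta$ under a map $f$ is $f(\Delta)$, and the expectation of $k:S\to\mathbb R$ is $\Delta[k]$.

For $\mathcal R\subseteq S\times S$, write $\Delta\,\overline{\mathcal R}\,\Theta$ if some $w\in\mathcal D(S\times S)$ with support in $\mathcal R$ has marginals $\Delta$ and $\Theta$. Such a $w$ is a *weight function*. For $\mathcal R\subseteq S\times\mathcal D(S)$, the same notation means that $\Delta=\sum_i p_i\bar s_i$ and $\Theta=\sum_i p_i\Theta_i$ for some probability vector $(p_i)$ and some pairs $s_i\,\mathcal R\,\Theta_i$.

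We use two classical results.

- *Minimax theorem* [Fan53]. Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $F(x,y)$ is continuous and concave in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.
- *Strassen's theorem* [Str65]. If $\mathcal R$ is a preorder on $S$, then $\Delta\,\overline{\mathcal R}\,\Theta$ iff $\Delta(U)\le\Theta(U)$ for every upward closed set $U$.

## 3 Probabilistic Game Structures

A probabilistic game structure $\mathcal G$ for players I and II consists of

- a finite set $S$ of states,
- a labelling $\mathcal L:S\to2^{\mathtt{Prop}}$, where $\mathtt{Prop}$ is finite and nonempty,
- finite nonempty action sets $A(s)$ for I and $B(s)$ for II,
- distributions $\delta(s,a,b)\in\mathcal D(S)$ for $a\in A(s)$ and $b\in B(s)$.

We extend $\delta$ bilinearly to mixed actions $x\in\mathcal D(A(s))$ and $y\in\mathcal D(B(s))$. For families $\mathbf x=(x_t)_{t\in S}$ and $\mathbf y=(y_t)_{t\in S}$ of mixed actions, let $\delta(\Theta,\mathbf x,\mathbf y)=\sum_t\Theta(t)\,\delta(t,x_t,y_t)$. Two structures are compared inside their disjoint union.

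A *history* is a sequence $s_0a_1b_1s_1\dots a_nb_ns_n$. A *strategy* maps what a player observes of a history to a mixed action. We consider three *regimes*, each applying to both players.

- In the *public* regime a player observes the whole history.
- In the *state-based* regime he observes only the states.
- In the *private* regime he observes the states and his own actions.

Strategies of I are written $\pi$ and those of II are written $\sigma$. A state $s$ and a pair $\pi,\sigma$ induce a *trace distribution*, the law of $\mathcal L(s_0)\mathcal L(s_1)\dots$. Let $\mathit{Out}(s,\pi)$ be the set of trace distributions obtained as $\sigma$ varies.

**Lemma 1.**

1. *In the public and private regimes, suppose a player uses a private memory, initialized at random and updated at random from his observations. Then he has an ordinary strategy that induces the same law on plays against every opposing strategy.*
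2. *In every regime, $\mathit{Out}(s,\pi)$ is convex.*

*Proof.* Players in the public and private regimes have perfect recall, so (1) is Kuhn's theorem [Kuh53, Aum64]. Applied to II, it gives (2) for these regimes.

In the state-based regime, let II choose between two strategies by a private coin. Define $\sigma(h)$ as the conditional law of his action given the sequence $h$ of states. The action of I is drawn from $\pi(h)$ independently of the coin. So, given $h$, the next state has law $\delta(\mathit{last}(h),\pi(h),\sigma(h))$, and $\sigma$ produces the required mixture. □

Define *alternating trace distribution containment* by

$$s\le_{\rm td}t\quad\text{iff}\quad\text{for every }\pi\text{ there is }\pi'\text{ with }\mathit{Out}(t,\pi')\subseteq\mathit{Out}(s,\pi).$$

This is the natural preorder for multi-objective synthesis [CFK+13]. A *query* is a finite conjunction of bounds $\mathbb E[r]\ge\alpha$, where each reward $r$ depends on a bounded prefix of the trace. Player I *enforces* a query if one strategy satisfies all its bounds against every $\sigma$.

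**Lemma 2.** *In every regime, $s\le_{\rm td}t$ iff every query that I can enforce from $s$ can be enforced from $t$.*

*Proof.* The forward direction is immediate. For the converse, fix $\pi$. Strategy spaces are compact products of simplices, and each $\mathbb E[r]$ is continuous in the strategies. Hence $\mathit{Out}(s,\pi)$ is compact in the topology generated by these expectations.

Let $m(r)$ be the minimum of $\mathbb E[r]$ on $\mathit{Out}(s,\pi)$. The strategies enforcing $\mathbb E[r]\ge m(r)$ from $t$ form a closed set. By assumption any finitely many of these sets intersect, so some $\pi'$ lies in all of them. No reward separates a member of $\mathit{Out}(t,\pi')$ from the compact convex set $\mathit{Out}(s,\pi)$, which gives the inclusion. □

**Contexts**

A *context* $C$ has a finite set $Q$ of states, an initial state $q_0$, and a labelling by its own propositions. Its states are of two kinds.

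- An *own state* has action sets for both players and a transition function into $\mathcal D(Q)$.
- A *call state* $q$ has a map $\mathit{next}_q:2^{\mathtt{Prop}}\to Q$.

The structure $C[\mathcal G]$ has states $(q,s)$, labelled by the labels of both components. At an own state the players move in $C$ and $s$ stays fixed. At a call state they move in $\mathcal G$. If that move leads to $u$, the new state is $(\mathit{next}_q(\mathcal L(u)),u)$.

Write $C[s]$ for $(q_0,s)$. The *trace distribution precongruence* of a regime is

$$s\preceq t\quad\text{iff}\quad C[s]\le_{\rm td}C[t]\text{ for every context }C.$$

A context with a single call state shows that $\preceq$ is contained in $\le_{\rm td}$. By definition, $\preceq$ contains every subrelation of $\le_{\rm td}$ that is preserved by contexts. Theorem 1 and Lemma 3 will show that it is itself preserved, so it is the coarsest such relation.

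## 4 Two Alternating-Time Logics

The *forward logic* has real-valued formulas

$$\phi::=p\mid\neg p\mid\alpha\mid\phi\vee\phi\mid\phi\oplus_\alpha\phi\mid\langle\!\langle\mathrm I\rangle\!\rangle{\bigcirc}(\phi_1,\dots,\phi_m),$$

where $p\in\mathtt{Prop}$, $m\ge1$, and $\alpha\in[0,1]$ is rational. We identify a formula with the function $S\to[0,1]$ that it denotes. Literals are indicator functions, $\alpha$ is constant, $\vee$ is the maximum, and $\phi_1\oplus_\alpha\phi_2=\alpha\phi_1+(1-\alpha)\phi_2$. Finally,

$$\langle\!\langle\mathrm I\rangle\!\rangle{\bigcirc}(\phi_1,\dots,\phi_m)(s)=\max_{x\in\mathcal D(A(s))}\ \frac1m\sum_{j=1}^m\ \min_{b\in B(s)}\delta(s,x,b)[\phi_j].$$

The modality describes one round with an informed opponent, in the sense of [AM95]. An index $j$ is drawn uniformly and shown to II alone. The players move, $j$ becomes public, and play continues with objective $\phi_j$. The logic has no conjunction.

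*Multi-objective I-PATL\** is two-valued. Its state formulas $\phi$, probability constraints $\Phi$ and path formulas $\psi$ are

$$\begin{aligned}
\phi&::=p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle\!\langle\mathrm I\rangle\!\rangle\Phi\\
\Phi&::=\mathsf P^{\bowtie\alpha}\psi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\\
\psi&::=\phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid{\bigcirc}\psi\mid\psi\,\mathtt U\,\psi\mid\psi\,\mathtt R\,\psi,
\end{aligned}$$

where ${\bowtie}\in\{>,\ge\}$ and $\alpha\in[0,1]$ is rational. Path formulas have their usual meaning on sequences of states. A law on such sequences satisfies $\mathsf P^{\bowtie\alpha}\psi$ if it gives $\psi$ a probability $\bowtie\alpha$. We have $s\models\langle\!\langle\mathrm I\rangle\!\rangle\Phi$ if there is $\pi$ such that, for every $\sigma$, the law induced from $s$ satisfies $\Phi$. A constraint with a single bound gives the usual operator $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$.

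## 5 Probabilistic Alternating Simulation Relations

The first two definitions are from [ZP10]. All simulations are for player I.

**Definition 1.** *A relation $\mathcal R\subseteq S\times S$ is a* simulation *if $s\,\mathcal R\,t$ implies*

- *$\mathcal L(s)=\mathcal L(t)$,*
- *for every $x$ there is $x'$ such that for every $b'\in B(t)$ there is $y$ with $\delta(s,x,y)\;\overline{\mathcal R}\;\delta(t,x',b')$.*

By linearity, it makes no difference whether $b'$ ranges over pure or mixed actions.

**Definition 2.** *A relation $\mathcal R\subseteq S\times\mathcal D(S)$ is a* forward simulation *if $s\,\mathcal R\,\Theta$ implies*

- *$\mathcal L(s)=\mathcal L(t)$ for all $t\in\lceil\Theta\rceil$,*
- *for every $x$ there is $\mathbf x'$ such that for every $\mathbf y'$ there is $y$ with $\delta(s,x,y)\;\overline{\mathcal R}\;\delta(\Theta,\mathbf x',\mathbf y')$.*

In the next definition, player I recovers the simulated state from the actual one by a map chosen before II moves.

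**Definition 3.** *A relation $\mathcal R\subseteq S\times S$ is a* mapping simulation *if $s\,\mathcal R\,t$ implies*

- *$\mathcal L(s)=\mathcal L(t)$,*
- *for every $x$ there are $x'$ and $f:S\to S$ such that, for every $b'\in B(t)$, we have $f(\delta(t,x',b'))=\delta(s,x,y)$ for some $y$, and $f(v)\,\mathcal R\,v$ for all $v\in\lceil\delta(t,x',b')\rceil$.*

In the last definition, each player translates actions and successors without knowing what the other does.

**Definition 4.** *A relation $\mathcal R\subseteq S\times S$ is an* oblivious simulation *if $s\,\mathcal R\,t$ implies $\mathcal L(s)=\mathcal L(t)$ and the following. There are conditional distributions $\xi(a'\mid a)$, $\kappa(u\mid a,a',v)$, $\eta(b\mid b')$ and $\lambda(v\mid b',b,u)$ such that, for all $a\in A(s)$, $b'\in B(t)$ and $u,v\in S$,*

$$\sum_{a'\in A(t)}\xi(a'\mid a)\,\delta(t,a',b')(v)\,\kappa(u\mid a,a',v)
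=\sum_{b\in B(s)}\eta(b\mid b')\,\delta(s,a,b)(u)\,\lambda(v\mid b',b,u),\tag{1}$$

*and both sides are zero unless $u\,\mathcal R\,v$.*

On the left of (1), the game is played at $t$ and I translates. On the right, it is played at $s$ and II translates. This is a one-step form of the comparison between a real and an ideal system in simulation-based security [Can01].

Each of the four classes is closed under unions. We write $\sqsubseteq$, $\sqsubseteq_{\rm f}$, $\sqsubseteq_{\rm m}$ and $\sqsubseteq_{\rm o}$ for their largest members. A mapping simulation is clearly a simulation. So is an oblivious one, as averaging (1) over $a$ with weights $x(a)$ gives a weight function.

In the examples, $H$ and $T$ are absorbing states labelled $\mathit{heads}$ and $\mathit{tails}$. All other states have the empty label.

*Example 1.* Consider the chain $s_0\to s_1\to s_2\to\frac12\bar H+\frac12\bar T$, and the following turn-based game.

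- We have $t_0\to\frac12\bar t_1+\frac12\bar t_2$ and $t_1\to t_3$. At $t_3$, player I chooses $H$ or $T$.
- At $t_2$, player II chooses $t_H$ or $t_T$, where $t_H\to H$ and $t_T\to T$.

Relate $s_0$ to $\bar t_0$, relate $s_1$ to $\frac12\bar t_1+\frac12\bar t_2$, and relate $s_2$ to both $\frac12\bar t_3+\frac12\bar t_H$ and $\frac12\bar t_3+\frac12\bar t_T$. Together with $(H,\bar H)$ and $(T,\bar T)$ this is a forward simulation: at $t_3$, player I chooses the side opposite to the one taken in the other branch.

A strategy cannot see the other branch. Whatever I does from $t_0$, player II can change the probability of heads by $\frac12$. Hence $s_0\not\le_{\rm td}t_0$ in every regime. Moreover, the formula

$$\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1}{\bigcirc}\,\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1/2}\,\Diamond^{\le2}\mathit{heads}$$

holds at $s_0$ and fails at $t_0$. So [ZP10, Theorem 1] does not hold as stated. □

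*Example 2.* The relations $\sqsubseteq_{\rm m}$ and $\sqsubseteq_{\rm o}$ are incomparable, so both are strictly finer than $\sqsubseteq$.

Let $u_1,u_2$ be absorbing, $s\to\frac12\bar u_1+\frac12\bar u_2$ and $t\to u_1$. Then $s\sqsubseteq_{\rm o}t$. No map splits a point distribution, so $s\not\sqsubseteq_{\rm m}t$.

Now let $t\to\frac12\bar H+\frac12\bar T$. Let $s$ reach $H$ with the probabilities $\left(\begin{smallmatrix}1/2&1\\0&1/2\end{smallmatrix}\right)$, where I picks the row, and reach $T$ otherwise. For every $x$ some $y$ gives probability $\frac12$, so $s\sqsubseteq_{\rm m}t$. No single $y$ does so for both rows, so $s\not\sqsubseteq_{\rm o}t$. □

## 6 Simulation is Sound for the Precongruence

We say that simulations *match* the public regime, mapping simulations match the state-based regime, and oblivious simulations match the private regime.

**Lemma 3.** *If $\mathcal R$ is a simulation of one of these three kinds on $\mathcal G$, then $\{((q,s),(q,t))\mid q\in Q,\ s\,\mathcal R\,t\}$ is one of the same kind on $C[\mathcal G]$.*

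*Proof.* At an own state, copy the actions of both players and pair each successor $(q',s)$ with $(q',t)$. At a call state, use the witnesses for $s\,\mathcal R\,t$ and copy the context component of the successor. This is consistent because related successors have equal labels, and so lead to the same context state. □

**Lemma 4.** *Let $\mathcal R$ match the regime and let $s_0\,\mathcal R\,t_0$. For every $\pi$ there is $\pi'$ such that for every $\sigma'$ there is $\sigma$ with the following property. The state sequence $(s_n)$ induced by $\pi,\sigma$ and the state sequence $(t_n)$ induced by $\pi',\sigma'$ can be coupled so that almost surely $s_n\,\mathcal R\,t_n$ for all $n$. In particular, $s_0\le_{\rm td}t_0$.*

*Proof.* Fix witnesses for every instance of the relevant definition.

*Public regime.* Given $\pi$ and $\sigma'$, we generate a pair of histories $h,h'$ whose last states satisfy $s\,\mathcal R\,t$. Let $x=\pi(h)$ and let $x'$ be its witness. One round proceeds as follows.

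1. Draw $b'$ from $\sigma'(h')$. Let $y$ and the weight function $w$ be the witnesses for $b'$.
2. Draw $(u,v)$ from $w$.
3. Draw $(a,b)$ with probability proportional to $x(a)\,y(b)\,\delta(s,a,b)(u)$. Independently, draw $a'$ with probability proportional to $x'(a')\,\delta(t,a',b')(v)$.
4. Append $abu$ to $h$ and $a'b'v$ to $h'$.

Given $h$ and $h'$, the triple $(a',b',v)$ has probability $x'(a')\,\sigma'(h')(b')\,\delta(t,a',b')(v)$. The conditional law of $(a,b,u)$ given this triple does not involve $\sigma'$. Player I observes the triple, so he can maintain $h$ as a private memory and play $x'$. By Lemma 1(1) this gives a strategy $\pi'$, independent of $\sigma'$, such that $h'$ has the law induced by $\pi',\sigma'$.

Given $h$, $h'$ and $b'$, the triple $(a,b,u)$ has probability $\pi(h)(a)\,y(b)\,\delta(s,a,b)(u)$. Let $\sigma(h)$ be the conditional expectation of $y$ given $h$. Then $h$ has the law induced by $\pi,\sigma$.

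*State-based regime.* We assign a state sequence $F(h')$ to each state sequence $h'$ that can occur under $\pi'$, starting with $F(t_0)=s_0$. Let $x'$ and $f$ be the witnesses for the last states of $F(h')$ and $h'$ and for $x=\pi(F(h'))$. Put $\pi'(h')=x'$ and $F(h'v)=F(h')f(v)$.

Fix $\sigma'$. Given $h'$, the next state $f(v)$ of the image has law $\delta(\mathit{last}(F(h')),x,y)$ for some $y$ depending on $h'$. Let $\sigma(h)$ be the conditional expectation of $y$ given $F(h')=h$. Then $F(h')$ has the law induced by $\pi,\sigma$.

*Private regime.* From $t_0$, player I keeps a virtual sequence of actions $a$ and states $u$. In each round he draws $a$ by applying $\pi$ to this sequence, plays $a'$ according to $\xi$, observes $v$, and draws $u$ according to $\kappa$.

From $s_0$, player II keeps a virtual sequence of actions $b'$ and states $v$. He draws $b'$ by applying $\sigma'$ to it, plays $b$ according to $\eta$, observes $u$, and draws $v$ according to $\lambda$. Both use the witnesses for the current pair of states. Lemma 1(1) turns these procedures into strategies $\pi'$ and $\sigma$.

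Consider the tuples $(a,b',u,v)$ generated in the two experiments. Given the earlier tuples, $a$ and $b'$ are independent and have the same laws in both. By (1), the pair $(u,v)$ then has the same conditional law in both, and lies in $\mathcal R$. The common law of the sequence of pairs is the required coupling. □

## 7 Simulation is Complete for the Precongruence

Fix a regime. For every pair with $u\not\preceq v$, choose a context $C_{u,v}$ and a strategy $\pi_{u,v}$ such that

$$\mathit{Out}(C_{u,v}[v],\pi'')\not\subseteq\mathit{Out}(C_{u,v}[u],\pi_{u,v})\quad\text{for every }\pi''.\tag{2}$$

The contexts below start with a *preamble*. Its states carry distinct fresh labels, and it has an *exit* $e_{u,v}$ for each pair $u,v\in S$. Every path to an exit makes exactly one call. If $u\preceq v$, the exit $e_{u,v}$ is absorbing. Otherwise it leads to the initial state of a separate copy of $C_{u,v}$.

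A strategy of I is *truthful* if the state of $\mathcal G$ is $u$ whenever $e_{u,v}$ is reached, and it follows $\pi_{u,v}$ in the copy of $C_{u,v}$. A strategy of II is *truthful* if the state of $\mathcal G$ is $v$ whenever $e_{u,v}$ is reached.

**Lemma 5.** *Let $C$ be such a context, let $\pi$ be truthful from $C[s]$, and let $\mathit{Out}(C[t],\pi')\subseteq\mathit{Out}(C[s],\pi)$. If $\pi'$ and a truthful $\sigma'$ reach $e_{u,v}$ from $C[t]$ with positive probability, then $u\preceq v$.*

*Proof.* Suppose $u\not\preceq v$. Take a finite trace $\tau$ that ends at $e_{u,v}$ and has positive probability under $\pi',\sigma'$. Given $\tau$, play continues from $C_{u,v}[v]$.

We claim that, given $\tau$, player I continues as a single strategy $\pi''$ against any opponent who ignores the preamble. In the state-based regime, $\tau$ determines the whole sequence of states, since $\mathcal G$ is at $t$ before the call and at $v$ after it. In the other two regimes, I follows a finite mixture of strategies, one for each of his possible observations. The weights are fixed by the preamble, so Lemma 1(1) applies.

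By (2), some $\sigma''$ produces against $\pi''$ a trace distribution $\mu\notin\mathit{Out}(C_{u,v}[u],\pi_{u,v})$. Let II follow $\sigma'$ in the preamble and $\sigma''$ in the copy of $C_{u,v}$. By assumption, the resulting trace distribution is also produced from $C[s]$ by $\pi$ and some $\sigma$.

Condition this second experiment on $\tau$. Since $\pi$ is truthful, play continues from $C_{u,v}[u]$ with I following $\pi_{u,v}$. Hence $\mu$ is a finite mixture of members of $\mathit{Out}(C_{u,v}[u],\pi_{u,v})$. This contradicts Lemma 1(2). □

The first letter of a trace shows that $s\preceq t$ implies $\mathcal L(s)=\mathcal L(t)$. In the next three lemmas we therefore only check the condition on moves.

**Lemma 6.** *In the public regime, $\preceq$ is a simulation.*

*Proof.* Let $s\preceq t$ and $x\in\mathcal D(A(s))$. The preamble calls $\mathcal G$, lets I name a state $u$, lets II name a state $v$, and moves to $e_{u,v}$. Let $\pi$ be the truthful strategy that plays $x$ and names the current state. Choose $\pi'$ with $\mathit{Out}(C[t],\pi')\subseteq\mathit{Out}(C[s],\pi)$, and let $x'$ be its first move.

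Given $b'$, let $\sigma'$ play $b'$ and name the current state. Let $\sigma$ produce the same trace distribution against $\pi$, and let $y$ be its first move. The probability $w(u,v)$ of reaching $e_{u,v}$ is the same in both experiments. Its first marginal is $\delta(s,x,y)$ because $\pi$ is truthful. Its second marginal is $\delta(t,x',b')$ because $\sigma'$ is truthful. Its support lies in $\preceq$ by Lemma 5. □

The next preamble uses a repeated guessing game, similar to the game left-or-right of [dAHK98]. It prevents a state-based strategy from randomizing its announcement.

**Lemma 7.** *In the state-based regime, $\preceq$ is a mapping simulation.*

*Proof.* Let $s\preceq t$ and $x\in\mathcal D(A(s))$. The preamble calls $\mathcal G$ and enters a loop state, where both players simultaneously name an element of $S$. It stays there as long as the names differ. When both name $u$, it lets II name a state $v$ and moves to $e_{u,v}$.

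Let $\pi$ be the truthful strategy that plays $x$ and then always names the current state. Choose $\pi'$ as before, with first move $x'$.

Suppose the call leads from $t$ to $v$. Since $\pi'$ sees only states, its mixed action $z_{v,n}\in\mathcal D(S)$ in the $n$-th round of the loop depends only on $v$ and $n$. As $S$ is finite, we can choose $f(v)\in S$ with $\sum_n z_{v,n}(f(v))=\infty$. The map $f$ depends only on $\pi'$.

Given $b'$, let $\sigma'$ play $b'$, observe $v$, name $f(v)$ throughout the loop, and then name $v$. This strategy is truthful. The probability of staying in the loop forever is $\prod_n(1-z_{v,n}(f(v)))=0$. So $e_{f(v),v}$ is reached with probability $\delta(t,x',b')(v)$. By Lemma 5, $f(v)\preceq v$ whenever this is positive.

Let $\sigma$ produce the same trace distribution against $\pi$, with first move $y$. Then an exit is also reached almost surely from $C[s]$. Its first index is the actual successor of $s$, which has law $\delta(s,x,y)$. Hence $f(\delta(t,x',b'))=\delta(s,x,y)$. □

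For Definition 4, player I must fix the simulated action $a$ before the call, while II must not learn it. A context cannot store $a$ secretly, since its state is visible. A single guess by II solves this problem.

**Lemma 8.** *In the private regime, $\preceq$ is an oblivious simulation.*

*Proof.* Let $s\preceq t$ and $N=|A(s)|$. The preamble has three stages.

1. Player I picks $a\in A(s)$ and simultaneously II guesses $c\in A(s)\cup\{*\}$. If $a=c$, the context enters an absorbing state $\mathit{hit}_c$. Otherwise it enters a call state, the same one for all $a\ne c$.
2. The structure $\mathcal G$ moves.
3. Simultaneously, I names a pair $(a,u)\in A(s)\times S$ and II names $v\in S$. The context passes through a state $n_{a,u,v}$ to $e_{u,v}$.

Let $\pi$ be the truthful strategy that picks $a$ uniformly, plays the same $a$ at the call, and names $a$ together with the current state. Choose $\pi'$ as before. Let $\sigma'_{c,b'}$ guess $c$, play $b'$ and name the current state. Let $\sigma_{c,b'}$ produce the same trace distribution against $\pi$.

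We first show that $\pi'$ names its own first action. For $c\in A(s)$, comparing the probabilities of $\mathit{hit}_c$ gives

$$\Pr(\pi'\text{ picks }c)=\tfrac1N\Pr(\sigma_{c,b'}\text{ guesses }c)\le\tfrac1N.$$

The left sides sum to one. So $\pi'$ picks uniformly, and $\sigma_{c,b'}$ guesses $c$ with probability one. Against that guess, $\pi$ never names $c$ in stage 3. Therefore $\pi'$ never names $c$ against $\sigma'_{c,b'}$.

Now suppose $\pi'$ picks $a\ne c$. Its observations then have the same law against $\sigma'_{c,b'}$ and against $\sigma'_{*,b'}$, because it does not see the guess. So it does not name $c$ against $\sigma'_{*,b'}$ either. This holds for all $c\ne a$. Hence, against $\sigma'_{*,b'}$, it names $a$ with probability one.

No hit occurs against $\sigma'_{*,b'}$. Since $\pi$ picks uniformly, $\sigma_{*,b'}$ must guess $*$ with probability one. Define the four conditional distributions as follows.

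- $\xi(\cdot\mid a)$ is the move of $\pi'$ at the call after picking $a$.
- $\kappa(\cdot\mid a,a',v)$ is the law of the state it names after playing $a'$ and observing $v$.
- $\eta(\cdot\mid b')$ is the move of $\sigma_{*,b'}$ at the call.
- $\lambda(\cdot\mid b',b,u)$ is the law of the state it names after playing $b$ and observing $u$.

Under $\pi',\sigma'_{*,b'}$, the probability of reaching $n_{a,u,v}$ is $1/N$ times the left side of (1). Under $\pi,\sigma_{*,b'}$, it is $1/N$ times the right side. The two probabilities are equal, and by Lemma 5 they vanish unless $u\preceq v$. □

**Theorem 1.** *On finite two-player probabilistic game structures, with the contexts of Sect. 3, the trace distribution precongruence is*

1. *$\sqsubseteq$ in the public regime,*
2. *$\sqsubseteq_{\rm m}$ in the state-based regime,*
3. *$\sqsubseteq_{\rm o}$ in the private regime.*

*Contexts without probabilistic transitions already determine the same relations.*

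*Proof.* By Lemmas 3 and 4, the matching relation is contained in $\preceq$. Lemmas 6–8 give the converse. All three preambles are deterministic, so the same proofs apply when $\preceq$ is defined by deterministic contexts only. □

In the private regime the theorem also exchanges quantifiers. The definition of $\preceq$ lets $\sigma$ depend on the context and on $\pi$. The proof of Lemma 4 obtains $\pi'$ from $\pi$ and $\sigma$ from $\sigma'$ by two fixed translations. Results that derive simulators from composability have a precedent in cryptography [Lin03].

**Corollary 1.** *For rational transition probabilities, the precongruence is decidable in all three regimes. In the private regime it is decidable in polynomial time. In the state-based regime it is NP-hard, even for Markov chains.*

*Proof.* Start with all pairs of equally labelled states, and repeatedly delete a pair that violates the relevant definition. The conditions are monotone in $\mathcal R$, so this yields the largest relation after at most $|S|^2$ deletions. Each check is a first-order sentence over the reals, and is therefore decidable.

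For Definition 4, introduce variables for the products, as in the sequence form [KMvS94]:

$$P(a,a',v,u)=\xi(a'\mid a)\,\kappa(u\mid a,a',v),\qquad P'(b',b,u,v)=\eta(b\mid b')\,\lambda(v\mid b',b,u).$$

Given $\xi$ and $\eta$, nonnegative arrays have this form exactly when $\sum_uP(a,a',v,u)=\xi(a'\mid a)$ and $\sum_vP'(b',b,u,v)=\eta(b\mid b')$. Equation (1) and its support condition are linear in $P$ and $P'$. Thus each check is a linear program of polynomial size.

For hardness, take positive integers $n_1,\dots,n_k$ with sum $n$. Let $s\to\frac12\bar u_1+\frac12\bar u_2$ and $t\to\sum_i\frac{n_i}n\bar v_i$, with all successors absorbing and all labels equal. Then $s\sqsubseteq_{\rm m}t$ iff the integers can be split into two parts of equal sum. □

We do not claim polynomial time for the public regime. The algorithm of [ZP12] checks Definition 1 only for pure $x$, which is not sufficient. For instance, let $s$ lead to $H$ when the players choose the same bit and to $T$ otherwise, and let $t\to H$. Both pure choices of $x$ can be answered, but the uniform one cannot.

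## 8 The Logics are Sound and Complete

We begin with the forward logic. Let $K_0\subseteq\mathbb R^S$ consist of the functions $\gamma\phi+c$, where $\phi$ is a formula and $\gamma>0$ and $c$ are rational. Let $K$ be its closure.

If $k=\gamma\phi+c$ and $M$ is a sufficiently large integer, then $k/M+\frac12$ is a formula, namely $\phi\oplus_{\gamma/M}\alpha$ for a suitable $\alpha$. So finitely many members of $K_0$ can always be rescaled to formulas by one common increasing affine map. Using $\oplus$ and $\vee$, it follows that $K$ is a convex cone that contains the constants and is closed under maxima.

Write $s\,\mathcal F\,\Theta$ if $\phi(s)\le\Theta[\phi]$ for all formulas $\phi$. Equivalently, $k(s)\le\Theta[k]$ for all $k\in K$. The next lemma is a finite form of the dilation theorem in [Str65].

**Lemma 9.** *If $\Delta[k]\le\Theta[k]$ for all $k\in K$, then $\Delta\,\overline{\mathcal F}\,\Theta$.*

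*Proof.* Each set $D_u=\{\Xi\mid u\,\mathcal F\,\Xi\}$ is compact and convex, and contains $\bar u$. It suffices to show that $\Theta\in\sum_u\Delta(u)D_u$. If not, separation gives $g:S\to\mathbb R$ and $\varepsilon>0$ with

$$\Theta[g]<\Delta[m]-\varepsilon,\qquad\text{where } m(u)=\min_{\Xi\in D_u}\Xi[g].$$

Since $K$ is a cone, and by the minimax theorem,

$$m(u)=\min_{\Xi\in\mathcal D(S)}\ \sup_{k\in K}\big(\Xi[g]+k(u)-\Xi[k]\big)=\sup_{k\in K}\big(k(u)+\min_v(g(v)-k(v))\big).$$

After adding a constant to $k$, we obtain $k_u\in K$ with $k_u\le g$ and $k_u(u)\ge m(u)-\varepsilon$. Then $k=\max_uk_u$ lies in $K$ and satisfies $k\le g$. Hence $\Delta[k]\ge\Delta[m]-\varepsilon>\Theta[g]\ge\Theta[k]$, a contradiction. □

**Theorem 2.** *In a finite two-player probabilistic game structure, $s\sqsubseteq_{\rm f}\Theta$ iff $\phi(s)\le\Theta[\phi]$ for every formula $\phi$ of the forward logic.*

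*Proof. Soundness.* We use induction on $\phi$, for all related pairs at once. Literals, constants and $\oplus$ are immediate. For $\vee$, note that $\phi_i(s)\le\Theta[\phi_i]\le\Theta[\phi_1\vee\phi_2]$.

For $\phi=\langle\!\langle\mathrm I\rangle\!\rangle{\bigcirc}(\phi_1,\dots,\phi_m)$, take $x$ optimal at $s$ and let $\mathbf x'$ be its witness. For each $j$, let $\mathbf y'$ minimize the expectation of $\phi_j$ against $\mathbf x'$ at every state, and let $y$ be its witness. The induction hypothesis passes to the lifted relation by linearity, so

$$\min_b\delta(s,x,b)[\phi_j]\le\delta(s,x,y)[\phi_j]\le\sum_t\Theta(t)\min_{b'}\delta(t,x'_t,b')[\phi_j].$$

Averaging over $j$ gives $\phi(s)\le\Theta[\phi]$.

*Completeness.* We show that $\mathcal F$ is a forward simulation. Let $s\,\mathcal F\,\Theta$. The literals give the condition on labels. Fix $x$ and define

$$F(\mathbf x',k)=\sum_t\Theta(t)\min_{b'}\delta(t,x'_t,b')[k]-\min_b\delta(s,x,b)[k].$$

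This function is continuous, and concave in $\mathbf x'$. It is positively homogeneous in $k$ and unchanged when a constant is added to $k$. For $\phi=\langle\!\langle\mathrm I\rangle\!\rangle{\bigcirc}(\phi_1,\dots,\phi_m)$ we have

$$\max_{\mathbf x'}\sum_jF(\mathbf x',\phi_j)\ge m\,\big(\Theta[\phi]-\phi(s)\big)\ge0.$$

By common rescaling and continuity, $\max_{\mathbf x'}\sum_jF(\mathbf x',k_j)\ge0$ for all $k_1,\dots,k_m\in K$. Let $\mu$ range over probability vectors of length $m$. The minimax theorem gives

$$\max_{\mathbf x'}\min_jF(\mathbf x',k_j)=\min_\mu\max_{\mathbf x'}\sum_jF(\mathbf x',\mu_jk_j)\ge0.$$

By compactness, a single $\mathbf x'$ satisfies $F(\mathbf x',k)\ge0$ for all $k\in K$.

Now take any $\mathbf y'$ and put $\Theta'=\delta(\Theta,\mathbf x',\mathbf y')$. For every $k\in K$ we have $\max_y\big(\Theta'[k]-\delta(s,x,y)[k]\big)\ge F(\mathbf x',k)\ge0$. By the minimax theorem again, one $y$ satisfies $\delta(s,x,y)[k]\le\Theta'[k]$ for all $k\in K$. Lemma 9 gives $\delta(s,x,y)\,\overline{\mathcal F}\,\Theta'$. □

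Modalities with several arguments are necessary. In Example 1, add a state $t_4$ where II chooses $H$ or $T$, and let $\Theta=\frac12\bar t_3+\frac12\bar t_4$. The maximum and minimum of two numbers have the same average as the numbers themselves. So every formula with only unary modalities satisfies $\phi(s_2)\le\Theta[\phi]$. However, $\langle\!\langle\mathrm I\rangle\!\rangle{\bigcirc}(\mathit{heads},\mathit{tails})$ has value $\frac12$ at $s_2$ and expectation $\frac14$ under $\Theta$.

**Theorem 3.** *In a finite two-player probabilistic game structure under the public regime, $s\sqsubseteq t$ iff every formula of multi-objective I-PATL\* that holds at $s$ holds at $t$.*

*Proof. Soundness.* We use induction on state formulas. Only $\langle\!\langle\mathrm I\rangle\!\rangle\Phi$ needs an argument. Let $\pi$ witness it at $s$, and take $\pi'$ from Lemma 4. For any $\sigma'$, that lemma gives $\sigma$ and a coupling of pointwise related state sequences. Path formulas are positive in their state subformulas. By the induction hypothesis, each path formula in $\Phi$ that holds on the sequence from $s$ therefore holds on the sequence from $t$. Its probability cannot decrease, so $\Phi$ holds under $\pi',\sigma'$.

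*Completeness.* Let $\mathcal R$ be the logical preorder. Related states have equal labels. Let $U$ be upward closed. For $u\in U$ and $v\notin U$, some formula $\chi_{u,v}$ holds at $u$ and fails at $v$. So $U$ is defined by $\chi_U=\bigvee_{u\in U}\bigwedge_{v\notin U}\chi_{u,v}$.

Let $s\,\mathcal R\,t$, and fix $x$ and $\varepsilon>0$. Choose a finite set $Y\subseteq\mathcal D(B(s))$ that is $\varepsilon$-dense in total variation. For $y\in Y$ and upward closed $U$, choose a rational $\alpha_{y,U}\in[0,1]$ with

$$\delta(s,x,y)(U)-2\varepsilon\le\alpha_{y,U}\le\max\{0,\ \delta(s,x,y)(U)-\varepsilon\}.$$

By playing $x$, player I witnesses at $s$ the formula

$$\langle\!\langle\mathrm I\rangle\!\rangle\bigvee_{y\in Y}\bigwedge_U\mathsf P^{\ge\alpha_{y,U}}{\bigcirc}\chi_U.$$

It therefore holds at $t$. So there is $x'$ such that, for every $b'$, some $y_{b'}$ satisfies $\delta(t,x',b')(U)\ge\delta(s,x,y_{b'})(U)-2\varepsilon$ for all upward closed $U$.

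Let $\varepsilon\to0$ along a sequence on which $x'$ and the finitely many $y_{b'}$ converge. In the limit, Strassen's theorem gives $\delta(s,x,y_{b'})\,\overline{\mathcal R}\,\delta(t,x',b')$. Hence $\mathcal R$ is a simulation. □

## 9 Conclusion and Future Work

Both relations of Zhang and Pang now have exact characterizations. With public actions, their simulation is the trace distribution precongruence and the preorder of multi-objective I-PATL\*. Their forward simulation is the preorder of the forward logic. It loses the role it has for probabilistic automata because it allows player I to compensate for choices that II makes in another branch. When the opponent's actions are hidden, the precongruence becomes finer. If players still remember their own actions, it can be computed by linear programming.

Our contexts allow both players to move. When only I moves in the context, Example 1 still rules out forward simulation, and we do not know a comparably simple replacement. We have also not treated silent steps, synchronous products, or coalitions whose members randomize independently. Finally, the form of oblivious simulation suggests applying it to the contract signing protocols that motivated [ZP10].
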